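# Causal Relevance in LBA Causal Calculators Captures Doubly Exponential Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal Structural Equation Models (TSEMs) can encode a Linear Bounded Automaton (LBA) as a *causal calculator* with linearly many variables. These calculators accept the context-sensitive languages. In this paper, we determine what a basic causal question about them can express. An event is *relevant* to an outcome if it belongs to an inclusion-minimal but-for cause. Any variable may be intervened on at any step, and the outcome must be prevented on all branches. We prove that the binary languages defined by "the first input symbol is relevant to eventual acceptance" are exactly those in $\mathsf{DSPACE}(2^{2^{O(n)}})$. For deterministic LBAs the class is $\mathsf{DSPACE}(2^{O(n)})$. Hence relevance is 2-EXPSPACE-complete for one fixed LBA. A polynomial-space determinisation that preserves relevance needs exponentially many variables of bounded range, although quadratically many preserve acceptance. We also show that, with $n$ Boolean variables and unrestricted equations, the first step at which an initial event becomes relevant is $2^{2^{\Theta(2^n)}}$ in the worst case.

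## 1 Introduction

Structural Equation Models [Pearl, 2000; Halpern, 2016] explain an outcome by identifying interventions that would have prevented it. Their temporal version [Gladyshev et al., 2025] applies the equations repeatedly and attaches a time step to each intervention. Gladyshev, Alechina and Logan [2026] add nondeterminism and propose the resulting TSEMs as a model of computation. They encode an LBA with $n$ tape cells by a causal calculator with $2n+3$ variables. They suggest using interventions, both on the input and at later steps, to find out which input symbols influence the result. They also observe that one can decide whether given events cause an outcome at a given step, and that this fails for Turing machines if the outcome is eventual acceptance.

For static models, deciding causation lies in the polynomial hierarchy [Eiter and Lukasiewicz, 2002; Aleksandrowicz et al., 2017]. Causes and explanations have also been studied for reactive systems, e.g., [Carelli et al., 2025; Frenkel and Rutman Moshe, 2026]. The closest lower bounds are those of Carelli, Finkbeiner and Siber [2025], for whom a cause is a set of input sequences. They show that an automaton for this set may be exponential in the system and doubly exponential in the automaton for the effect. Preventing an outcome on all branches also resembles conformant planning, which is EXPSPACE-complete [Haslum and Jonsson, 1999]. In these last two settings, only designated inputs or actions are varied. In a causal calculator, the control state and the work tape are open to intervention too.

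In this paper we ask whether an input symbol is *part of some cause* of acceptance, with no bound on the time of acceptance. The question is decidable for LBA calculators, and we determine exactly how hard it can be. The answer limits any improvement of their causal analysis. It also separates nondeterministic from deterministic LBAs, whereas the corresponding question for acceptance has been open since [Kuroda, 1964].

Our results are the following.

1. We bound the cost of deciding relevance in any finite TSEM, and the first step at which an event can become relevant (Section 3).
2. We construct models that match the second bound. With $K$ configurations it is $2^{2^{\Theta(K)}}$, or $2^{\Theta(K)}$ for deterministic models (Section 4).
3. We prove that relevance in LBA calculators captures $\mathsf{DSPACE}(2^{2^{O(n)}})$, or $\mathsf{DSPACE}(2^{O(n)})$ for deterministic LBAs (Section 5).
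4. We obtain a fixed LBA in which the smallest cause containing the first input symbol is triply exponential. We also show that space-efficient determinisation preserving relevance costs exponentially many variables of bounded range (Section 6).

## 2 Temporal Causal Models

We first recall the framework of [Gladyshev et al., 2026], and then define relevance.

A TSEM $\mathcal M$ has a finite set $\mathcal V$ of variables. Each variable $Y$ has a finite range, a domain $\mathcal D(Y)\subseteq\mathcal V$, and an equation $\mathcal F_Y$ that maps each assignment to $\mathcal D(Y)$ to a non-empty set of values of $Y$. The model is *deterministic* if all these sets are singletons. A *configuration* assigns a value to every variable. We write $v\twoheadrightarrow v'$ if $v'(Y)\in\mathcal F_Y(v|_{\mathcal D(Y)})$ for all $Y$. The initial configuration $v_{\mathrm{in}}$ is regarded as part of $\mathcal M$.

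**Definition 1 (Intervention).** An *event* $Y^r$ is a variable $Y$ together with a step $r\in\mathbb N$. An *intervention* $I$ assigns values to a finite set $\operatorname{supp}I$ of events. An *$I$-branch* is an infinite sequence $v_0,v_1,\dots$ of configurations such that:

- $v_r(Y)=I(Y^r)$ if $Y^r\in\operatorname{supp}I$;
- otherwise, $v_0(Y)=v_{\mathrm{in}}(Y)$, and $v_r(Y)\in\mathcal F_Y(v_{r-1}|_{\mathcal D(Y)})$ for $r>0$.

The branches of the empty intervention are called *actual*.

Let $\varphi$ be an assignment to some of the variables. The outcome $\varphi^t$ holds on a branch if $v_t$ satisfies $\varphi$. The outcome $\varphi^\infty$, which is $\mathsf F\varphi$ in LTL notation, holds if some $v_r$ does. An intervention $I$ *prevents* an outcome if the outcome holds on no $I$-branch. A set of events is *preventing* if it is the support of such an intervention.

**Definition 2 (Cause).** A *cause* of $\varphi^t$, for $t\in\mathbb N\cup\{\infty\}$, is a non-empty preventing set with no preventing proper subset.

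For finite $t$, this is Definition 4 of [Gladyshev et al., 2026] with the actual values left implicit. Since the empty set is not preventing, the outcome holds on some actual branch, and that branch supplies the values. A preventing intervention must change one of them, as otherwise the branch would survive. Our lower bounds also hold if the values and the outcome are required on *all* actual branches, because the causes we construct have this property.

**Definition 3 (Relevance).** An event $e$ at step $0$ is *relevant* to $\varphi^t$ if it belongs to a cause of $\varphi^t$. The *latency* of $e$ for $\varphi$ is the least finite $t$ for which this holds, if there is one.

Halpern [2015] calls such an event "part of a cause". For an example, take Boolean variables $G,P,Y$, all initially $0$, with equations $G:=G\wedge P$, $P:=0$ and $Y:=G$. A value $1$ placed in $G$ survives only as long as $P$ is set to $1$ at every step. So $\{G^0,P^0,\dots,P^{t-2}\}$ is a cause of $(Y=0)^t$ for every finite $t\geq 2$. We build on this example in Section 4.

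We use two classical results, for space-constructible $f,g\ge\log n$. Savitch's theorem [1970] states that $\mathsf{NSPACE}(f)\subseteq\mathsf{DSPACE}(f^2)$. The space hierarchy theorem [Stearns et al., 1965] states that $\mathsf{DSPACE}(f)\subsetneq\mathsf{DSPACE}(g)$ if $f=o(g)$.

## 3 Encoding Causes as Paths

A finite model can have infinitely many causes. In this section we represent them as paths in a finite graph, by applying the subset construction twice. The first application accounts for the branches, and the second for the choice of subsets and values.

**Theorem 1.** *Let $\mathcal M$ have $K$ configurations. Put $\kappa=2^K$, or $\kappa=K$ if $\mathcal M$ is deterministic.*

*(a) Every latency in $\mathcal M$ is less than $4^\kappa$.*

*(b) Suppose the equations are given as tables. In space polynomial in $\kappa$ and the size of $\mathcal M$, one can decide whether $e$ is relevant to $\varphi^t$ for some finite $t$, and whether $e$ is relevant to $\varphi^\infty$.*

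*Proof.* For a partial assignment $\alpha$, let $v[\alpha]$ be $v$ overwritten by $\alpha$. For a set $R$ of configurations, put
$$\mathrm{post}(R,\alpha)=\{v'[\alpha]\mid v\in R,\ v\twoheadrightarrow v'\}.$$
Let $R_t(I)$ be the set of configurations at step $t$ of the $I$-branches. If $I$ assigns $\alpha_r$ at step $r$, then $R_0(I)=\{v_{\mathrm{in}}[\alpha_0]\}$ and $R_{r+1}(I)=\mathrm{post}(R_r(I),\alpha_{r+1})$.

Write a set $S$ of events at steps $0,\dots,t$ as a sequence $U_0,\dots,U_t$ of subsets of $\mathcal V$. Associate with it the two families
$$\mathcal E^{=}=\{R_t(I)\mid \operatorname{supp}I=S\},\qquad \mathcal E^{<}=\{R_t(I)\mid \operatorname{supp}I\subsetneq S\}.$$
Appending $U$ to the sequence replaces $\mathcal E^=$ by
$$\{\mathrm{post}(R,\alpha)\mid R\in\mathcal E^=,\ \operatorname{dom}\alpha=U\},$$
and replaces $\mathcal E^<$ by
$$\{\mathrm{post}(R,\alpha)\mid R\in\mathcal E^<,\ \operatorname{dom}\alpha\subseteq U\}\ \cup\ \{\mathrm{post}(R,\alpha)\mid R\in\mathcal E^=,\ \operatorname{dom}\alpha\subsetneq U\}.$$
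These updates are the edges of a graph on pairs of families. In a deterministic model only singleton sets $R$ occur, so in both cases the graph has at most $4^\kappa$ nodes.

The *sources* are the pairs of the one-term sequences $U_0$ that contain the variable of $e$. Let $O$ be the set of configurations satisfying $\varphi$. A pair is a *target* if some member of $\mathcal E^=$ is disjoint from $O$ and every member of $\mathcal E^<$ meets $O$. By minimality, a cause of $\varphi^t$ has no event after step $t$. Hence $e$ is relevant to $\varphi^t$ iff a walk of length $t$ leads from a source to a target. Taking a shortest walk proves (a).

For $\varphi^\infty$, replace every configuration in $O$, as soon as it appears in a set $R_r(I)$, by a new element $\top$ that $\mathrm{post}$ always preserves. In the definition of a target, replace $O$ by the set consisting of $\top$ and all configurations from which $O$ is reachable under $\twoheadrightarrow$. An intervention with no events after step $t$ prevents $\varphi^\infty$ iff its modified $R_t(I)$ avoids this set. So relevance is again reachability of a target.

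A node takes $O(\kappa)$ bits. Sources, edges and targets can be recognised by enumeration within the stated space. Savitch's theorem now gives (b). ∎

## 4 Encoding Finite Automata

We now show that the bounds on latency are tight. A cause is a set for which *every* choice of values on a proper subset leaves the outcome true on *some* branch. The following definition isolates this pattern of quantifiers.

**Definition 4 (Checker).** Let $A$ be a finite set of *letters* and $B$ a set of five *marks*. A *checker* $N$ is a nondeterministic finite automaton over $A\times B$. It has one initial state, which is not accepting, and between one and four successors for each state and symbol. A word $w\in A^*$ is *good* if $N$ accepts $(w_1,b_1)\cdots(w_{|w|},b_{|w|})$ for every $b\in B^{|w|}$.

We abbreviate this input by $(w,b)$. Intuitively, $w$ claims to be a computation history, and $b$ tries to point out an error in it. The next lemma is an application of the ruler technique of Meyer and Stockmeyer [1972] and Stockmeyer [1974]. Its proof is in the Technical Appendix.

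**Lemma 1.** *For each deterministic one-tape Turing machine $T$ there is an alphabet $A$ with the following property. Let $s$ be an input of length $n\ge1$ and let $m\ge\max(n,2)$.*

*(a) If $T$ stays within its first $2^m$ cells on $s$, there is a checker with $O(m)$ states that has a good word iff $T$ accepts $s$.*

*(b) If $T$ stays within its first $m$ cells on $s$, there is a deterministic such checker.*

*In both cases, the length of every good word is at least the running time of $T$ on $s$. States have names of $O(\log m)$ bits. Given $s$ and $m$ in binary, successors and acceptance of states are computable in space $O(n+\log m)$.*

To turn a checker into a model, we give the variable $G$ from Section 2 one way of surviving for each letter. A minimal set that keeps $G$ alive then spells a word. (Carelli et al. [2025] also spell words with separate propositions for the letters.) The values assigned to this set spell marks. If some marks make the checker reject, the outcome is prevented without $G^0$.

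**Definition 5 (Checker model).** Let $N$ be a checker with state set $Q$, initial state $q_0$ and successor function $\Delta$. Fix a surjection $\mu:\{0,1\}^3\setminus\{000\}\to B$. The model $\mathcal M_N$ has:

- Boolean variables $G$ and $Y$;
- a triple $P_a=(P_{a,1},P_{a,2},P_{a,3})$ of Boolean variables for each $a\in A$;
- a variable $Z$ with range $Q\cup\{\mathit{off}\}$.

Initially $Z=q_0$ and all other variables are $0$. A configuration *shows* $(a,b)$ if $P_a$ is its only non-zero triple and $\mu(P_a)=b$. The equations are
$$\begin{aligned}
P_{a,j}&:=0,\\
G&:=G\wedge[\,P_a=111\text{ for some }a\,],\\
Z&:\in\begin{cases}\Delta(Z,a,b)&\text{if }Z\ne\mathit{off}\text{ and the configuration shows }(a,b),\\ \{\mathit{off}\}&\text{otherwise,}\end{cases}\\
Y&:=G\vee[\,Z\text{ is a non-accepting state in }Q\,].
\end{aligned}$$

The model has one actual branch. On it, $Z^r=\mathit{off}$ for $r\ge1$, $Y^1=1$, and $Y^r=0$ for $r\ge2$. For $w\in A^*$, put
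$$S_w=\{G^0\}\cup\{P_{w_i,j}^{\,i-1}\mid 1\le i\le|w|,\ 1\le j\le3\}.$$

**Lemma 2.** *For finite $t$, the causes of $(Y=0)^t$ in $\mathcal M_N$ that contain $G^0$ are exactly the sets $S_w$ with $w$ good and $|w|=t-1$.*

*Proof.* For $t=0$ the only cause is $\{Y^0\}$. For $t=1$ there is no cause, and the empty word is not good. So let $\ell=t-1\ge1$. Every $S_w$ with $|w|=\ell$ is preventing, since setting all its events to $1$ gives $G^\ell=1$.

Suppose $w$ is good and $\operatorname{supp}J\subsetneq S_w$. Under $J$, either $G^0=0$ or some step before $\ell$ has no triple $111$. Thus $G^\ell=0$. If one of the triples $P_{w_i}^{i-1}$ is zero, then $Z^\ell=\mathit{off}$. Otherwise steps $0,\dots,\ell-1$ show $(w,b)$ for some $b$, and on some branch $Z$ follows an accepting run. In both cases $Y^t=0$ on some $J$-branch. Hence $S_w$ is a cause.

Conversely, let $S$ be a cause containing $G^0$, and let $I$ be a preventing intervention with support $S$. Let $I^-$ be $I$ without $G^0$, so $I^-$ does not prevent the outcome. We have $Y^t\notin S$, because $\{Y^t\}$ is preventing.

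The possible values of $Z^\ell$ are the same under $I$ and $I^-$, and the value of $G^\ell$ does not depend on the branch. Therefore $G^\ell=1$ under $I$ and $G^\ell=0$ under $I^-$. It follows that $I$ fixes none of $G^1,\dots,G^\ell$, and that each step before $\ell$ has a triple $111$. The events of these triples lie in $S$. So $S\supseteq S_w$ for some $w$ of length $\ell$, and minimality gives $S=S_w$.

If $w$ is not good, choose $b$ such that $N$ has no accepting run on $(w,b)$. Set each triple $P_{w_i}^{i-1}$ to an element of $\mu^{-1}(b_i)$. This gives $Y^t=1$ on all branches, with support $S\setminus\{G^0\}$, a contradiction. ∎

**Theorem 2.** *The largest latency in TSEMs with at most $K$ configurations is $2^{2^{\Theta(K)}}$. In deterministic TSEMs it is $2^{\Theta(K)}$. Both lower bounds are attained with Boolean variables and unrestricted domains. In these examples, every cause of the outcome at a finite step that contains the event has size at least its latency.*

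*Proof.* The upper bounds are Theorem 1(a).

For the lower bound, let $T$ on input $1^n$ mark $2^n$ cells, count through all their binary values, and accept. Lemma 1(a), with $m=O(n)$, gives a checker with $O(n)$ states. It has good words, and all of them have length at least $2^{2^n}$. In the deterministic case, let $T$ count on $n$ cells and use Lemma 1(b), which gives length at least $2^n$. The model $\mathcal M_N$ has $O(n)$ configurations, and $|S_w|\ge |w|+1$. Lemma 2 gives the bounds on latency and size.

It remains to make $Z$ Boolean. List each successor set $\Delta(q,a,b)$ as a 4-tuple, repeating entries if necessary. Replace $Z$ by a block of $\log_2|Q|+O(1)$ Boolean variables that encodes one of these tuples, the initial tuple $(q_0,q_0,q_0,q_0)$, or $\mathit{off}$. Unused codes mean $\mathit{off}$. Add two Boolean variables whose equations always return $\{0,1\}$.

Now let $Z$ denote the entry of the stored tuple selected by these two variables, or $\mathit{off}$ if no tuple is stored. Where Definition 5 chooses from $\Delta(Z,a,b)$, the block stores the corresponding tuple. For a deterministic checker, omit the two selectors and use the first entry.

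The new variables do not depend on $G$ or $Y$. When they are not intervened on, $Z$ has the same possible sequences of values as before. The proof of Lemma 2 uses nothing else about $Z$, and there are still $O(n)$ configurations. ∎

Thus $n$ Boolean variables give worst-case latency $2^{2^{\Theta(2^n)}}$.

The lower bounds are not peculiar to but-for causes. The modified Halpern–Pearl definition [Halpern, 2015] allows a preventing intervention to hold further events at their actual values, without counting them in the cause. This is unambiguous in $\mathcal M_N$, which has one actual branch.

**Proposition 1.** *Lemma 2 also holds for the modified definition. So do the lower bounds $2^{2^{\Omega(K)}}$ and $2^{\Omega(K)}$, for models with one non-Boolean variable.*

*Proof.* The cases $t\le1$ are unchanged. Let $t\ge2$. A held event that can affect $Y^t$ sets $G$ or some $P_{a,j}$ to $0$, sets $Z$ to $\mathit{off}$, or sets $Y^t$ to $0$. None of these disturbs the argument that, for good $w$, a proper subset of $S_w$ leaves $Y^t=0$ on some branch.

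For the converse, keep the held events in both $I$ and $I^-$. The event $Y^t$ is not held, since $I$ prevents the outcome. The triples $111$ still lie in $S$, since their actual values are $0$. The rest of the proof is the same. ∎

## 5 Encoding Doubly Exponential Space

The equations of $\mathcal M_N$ contain the whole transition table of $N$. In this section we work instead with the causal calculators of a single LBA, whose ranges are fixed and whose domains have at most four variables.

An LBA $\mathcal A$ on an input $s\in\{0,1\}^+$ of length $n$ has cells $0,\dots,n+1$, initially holding $\triangleright s\triangleleft$. Its tape alphabet $\Gamma$ contains a blank $\#$ and may contain further work symbols. On reading an endmarker, it must leave the symbol unchanged and cannot move outwards.

We assume that every non-final state has a transition on every symbol. We also assume that there is one final state $\mathit{acc}$, entered only by reading $\triangleright$ without moving. Neither assumption restricts the languages accepted. Let $\delta^F$ be the transition relation, extended so that $\mathit{acc}$ loops without changing anything.

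**Definition 6 (Causal calculator [Gladyshev et al., 2026]).** The calculator of $\mathcal A$ on $s$ has variables $X_i$ for $|i|\le n+1$. A value of $X_0$ is a triple $\langle q,\gamma,d\rangle$ consisting of a state, the symbol just written and the move $d\in\{-1,0,1\}$ just made. The other variables range over $\Gamma$. Put $\mathrm{sym}(X_0)=\gamma$ and $\mathrm{sym}(X_i)=X_i$ for $i\ne0$, and let $\mathrm{sym}$ be $\#$ for indices out of range. When $X_0=\langle q,\gamma,d\rangle$, the equations are
$$X_0:\in\delta^F(q,\mathrm{sym}(X_d)),\qquad X_i:=\mathrm{sym}(X_{i+d})\quad(i\neq0).$$
Initially $X_0=\langle q_0,\triangleright,0\rangle$, $X_1\cdots X_{n+1}=s\triangleleft$, and the other variables are $\#$.

Let $\mathrm{Acc}$ be the assignment $X_0=\langle\mathit{acc},\triangleright,0\rangle$. The event $X_1^0$ holds the first input symbol. Define
$$\begin{aligned}
\mathrm{Rel}(\mathcal A)&=\{s\in\{0,1\}^+\mid X_1^0\text{ is relevant to }\mathrm{Acc}^t\text{ for some finite }t\},\\
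\mathrm{Rel}_\infty(\mathcal A)&=\{s\in\{0,1\}^+\mid X_1^0\text{ is relevant to }\mathrm{Acc}^\infty\}.
\end{aligned}$$

Fix a deterministic Turing machine $T$ and an integer $c\ge1$ such that $T$ uses at most $2^{2^{cn}}$ cells on inputs of length $n$. Let $N_s$ be the checker of Lemma 1(a) for $m=2^{cn}$. If $T$ uses at most $2^{cn}$ cells, take the deterministic checker of Lemma 1(b) instead. In both cases, a transition of $N_s$ can be computed in space $O(n)$.

We describe the idea before the construction. The automaton repeatedly inspects cell $1$, where interventions supply it with letters and marks for $N_s$. The time of an intervention determines the letter, and its value determines the mark.

Interventions can also corrupt the simulation, and the automaton cannot in general detect this. We exclude such interventions by minimality. An event that could corrupt the simulation could equally be given a value that stops the automaton at once, which would make $X_1^0$ redundant.

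**Definition 7 (The automaton $\mathcal A_T$).** The tape alphabet includes new symbols $\star$ and $\bot$ and a fresh copy of $B$. There is a non-final state $\mathit{rej}$, which is entered without moving and loops without changing anything. To *halt* is to enter $\mathit{acc}$ or $\mathit{rej}$.

Until it halts, the automaton reads cells according to the following *schedule*.

1. It reads cells $0,1,0$. The read of cell $1$ is the *opening read*.
2. It then repeats *rounds*. In a round, for each $a\in A\cup\{\mathit{end}\}$ in a fixed order, it reads cell $1$ and then cell $0$. This read of cell $1$ is the *probe for $a$*. The round finishes with a *work phase* of $g(n)$ sweeps, each reading cells $1,\dots,n+1,\dots,1,0$.

All reads other than the opening read and the probes are *routine*. Every visit to cell $1$ writes $\#$ there, unless it reads an endmarker or halts. The working contents of that cell are kept in the finite control. The rules are as follows.

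- **Routine reads.** A routine read of $\bot$ enters $\mathit{rej}$. This rule overrides those below.
- **Opening read.** A bit is stored as $s_1$, and a *switch* in the finite control is left off. The symbol $\star$ turns the switch on, and $s_1$ is taken to be $0$. Any other symbol causes an *abort*.
- **Probes.** A probe is *inactive* if it reads $\#$ and *active* if it reads a mark. Any other symbol causes an abort. After the last probe of a round, the automaton aborts unless exactly one probe was active.
- **Letters.** If the active probe was for $a\in A$ and read $b$, the work phase replaces the stored state of $N_s$ by any successor on $(a,b)$. It records in the finite control whether the new state is accepting. The stored state is initially that of $N_s$.
- **End.** If the active probe was for $\mathit{end}$, the automaton halts at the read following the last probe. It enters $\mathit{acc}$ if the switch is off and the stored state is accepting. Otherwise it enters $\mathit{rej}$.
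- **Aborts.** An abort enters $\mathit{acc}$ at the next read, which is of cell $0$. If the offending symbol is $\triangleright$, the head cannot move left, so it enters $\mathit{acc}$ immediately.

Unspecified transitions enter $\mathit{rej}$.

The work phase is implemented in the usual way. The tape has tracks for the input, the state of $N_s$, scratch space and a counter. Each sweep simulates one step of the linear-space procedure from Lemma 1, or idles if the procedure has finished. Each sweep also increments the counter, and the phase ends when the counter wraps around. With a sufficiently large constant number of counter bits per cell, the procedure always finishes in time. Cell $1$ is recognised as the only blank cell.

Thus $g(n)$, and hence the schedule, depends only on $n$. The automaton $\mathcal A_T$ is deterministic if the checkers are.

Number the scheduled reads from $1$, so that read $r$ produces the value of $X_0^r$. Let $p_r$ be its cell, and put $p_0=0$. By Definition 6, $X_i^r$ holds cell $p_r+i$ as long as the head follows the schedule. For $i\ne0$, we say that $X_i^r$ *feeds* the first scheduled read $r'>r$ with $p_{r'}=p_r+i$, if there is one.

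An event is *dirty with time $\theta$* if it is $X_0^\theta$, or if it feeds a routine read $\theta$. All other events are *clean*. This classification depends only on the schedule. In particular, $X_1^0$ is clean and feeds the opening read.

**Lemma 3.** *Let $J$ be an intervention on clean events.*

*(a) There is a step $\tau(J)$ such that every $J$-branch follows the schedule and halts exactly at read $\tau(J)$. Up to then, the opening read and each probe see the value of the latest event of $J$ feeding them. If there is none, they see $s_1$ and $\#$, respectively.*

*(b) Let $r\le\tau(J)$, and let $I$ extend $J$ by dirty events whose times exceed $r$. Then the $I$-branches and the $J$-branches have the same sequences of values of $X_0^0,\dots,X_0^r$.*

*Proof.* We use induction on the reads. While the head follows the schedule, every tape cell is within distance $n+1$ of it, so no tape symbol is shifted out of the calculator. A read therefore sees the value of the latest intervened event feeding it. If there is none, it sees the symbol last written in that cell, or the initial symbol on a first visit.

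Under $J$, no routine read is disturbed. So the work phases run as designed and the head stays on schedule. The opening read and the probes see the stated symbols, which are the same on all branches. These symbols alone determine when the automaton halts. It does halt, because $J$ is finite and a round without an active probe causes an abort. This proves (a).

For (b), the added events fix none of $X_0^0,\dots,X_0^r$ and feed none of the first $r$ reads. The same induction shows that the same transitions are available at each of these reads. ∎

**Lemma 4.** *In the calculator of $\mathcal A_T$ on $s$:*

*(a) If $N_s$ has a good word, then $X_1^0$ is relevant to $\mathrm{Acc}^t$ for all sufficiently large finite $t$, and for $t=\infty$.*

*(b) Let $t\in\mathbb N\cup\{\infty\}$, and let $S$ be a cause of $\mathrm{Acc}^t$ containing $X_1^0$. Then $N_s$ has a good word $w$ with $|w|<\min(|S|,t)$.*

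*Proof.* (a) Let $w$ be good, with $|w|=\ell$. For $i\le\ell$, let $r_i$ be the probe for $w_i$ in round $i$. Let $r_{\ell+1}$ be the probe for $\mathit{end}$ in round $\ell+1$. The event $X_1^{r_i-1}$ feeds read $r_i$. Put
$$S=\{X_1^0\}\cup\{X_1^{r_i-1}\mid1\le i\le\ell+1\}.$$
Set $X_1^0$ to $\star$ and the other events to arbitrary marks. Then every branch halts in $\mathit{rej}$, so $S$ is preventing.

Now let $\operatorname{supp}J\subsetneq S$. If $J$ omits the event for round $i$, that round has no active probe. No earlier round has an active probe for $\mathit{end}$, so the automaton aborts by round $i$.

If $J$ omits only $X_1^0$, the switch is off and the input is $s$. Either the automaton aborts, or it runs $N_s$ on $(w,b)$ for some $b$. In the second case some branch accepts, since $w$ is good.

In every case, some $J$-branch enters $\mathit{acc}$ by round $\ell+1$ and satisfies $\mathrm{Acc}$ from then on. So $S$ is a cause of $\mathrm{Acc}^t$ for every later $t$, including $\infty$.

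(b) Let $I$ be a preventing intervention with support $S$. Let $J$ be its restriction to clean events, and $J^-$ its restriction to events that feed probes. Put $\tau=\tau(J^-)$. The opening read can affect the halting time only by causing an abort before the first round. Hence $\tau(J)\le\tau$. Note that $\operatorname{supp}J^-$ does not contain $X_1^0$.

**Step 1: $t\ge\tau$.** Otherwise no $J^-$-branch has halted by step $t$. Then $J^-$ prevents $\mathrm{Acc}^t$, contradicting minimality.

**Step 2: every dirty event in $S$ has time greater than $\tau$.** Suppose one has time $\theta\le\tau$. Add this event alone to $J^-$. Give it the value $\langle\mathit{rej},\triangleright,0\rangle$ if it is $X_0^\theta$, and the value $\bot$ otherwise.

By Lemma 3, every branch follows the schedule without halting before step $\theta$. At step $\theta$ it enters $\mathit{rej}$: either the state is overwritten, or a routine read sees $\bot$, as no event of $J^-$ feeds that read. No branch ever accepts. The support is contained in $S\setminus\{X_1^0\}$, which again contradicts minimality.

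**Step 3: no $J$-branch accepts.** Suppose one does. By Step 2 and Lemma 3(b), some $I$-branch satisfies $\mathrm{Acc}$ at step $\tau(J)$. For $t=\infty$, this contradicts the choice of $I$.

For finite $t$, we have $t\ge\tau(J)$ by Step 1. The value $\langle\mathit{acc},\triangleright,0\rangle$ persists whatever the other variables hold. So $S$ must contain some $X_0^r$ with $\tau(J)<r\le t$. But setting this event alone to $\langle\mathit{rej},\triangleright,0\rangle$ prevents $\mathrm{Acc}^t$, contradicting minimality.

**Step 4: $S$ spells a good word.** By Step 3 there is no abort under $J$. Hence the active probes spell a word $w\in A^*$ followed by $\mathit{end}$. Each of these probes is fed by an event of $S\setminus\{X_1^0\}$, and we choose one such event for each. In particular, $|w|<|S|$ and $|w|<\tau(J)\le t$.

Suppose that $N_s$ has no accepting run on $(w,b)$ for some $b$. Intervene on the chosen events only, assigning the marks of $b$ and then any mark for $\mathit{end}$. The opening read sees $s_1$, the automaton runs $N_s$ on $(w,b)$, and every branch halts in $\mathit{rej}$. This contradicts minimality, so $w$ is good. ∎

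**Theorem 3.** *For $L\subseteq\{0,1\}^+$, the following are equivalent:*

1. *$L\in\mathsf{DSPACE}(2^{2^{O(n)}})$;*
2. *$L=\mathrm{Rel}(\mathcal A)$ for some LBA $\mathcal A$;*
3. *$L=\mathrm{Rel}_\infty(\mathcal A)$ for some LBA $\mathcal A$.*

*The same equivalence holds with $\mathsf{DSPACE}(2^{O(n)})$ and deterministic LBAs.*

*Proof.* The calculator of a fixed LBA has $2^{O(n)}$ configurations, and it is deterministic if the LBA is. So Theorem 1(b) shows that each of (2) and (3) implies (1).

Conversely, let $T$ decide $L$ within the given space bound. By Lemma 1, $N_s$ has a good word iff $s\in L$. By Lemma 4, $\mathrm{Rel}(\mathcal A_T)=\mathrm{Rel}_\infty(\mathcal A_T)=L$. For the smaller space bound, $\mathcal A_T$ is deterministic. ∎

## 6 Applications

Theorem 3 limits what a tool for the causal analysis of computations can achieve. Checking a *given* set of events is comparatively cheap. For a fixed LBA it takes polynomial space, even when steps are written in binary or $t=\infty$: enumerate the subsets and values, guess branches, and apply Savitch's theorem. The difficulty is that the set to be found can be enormous.

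**Corollary 1.**

*(a) There is an LBA for which $\mathrm{Rel}$ and $\mathrm{Rel}_\infty$ are 2-EXPSPACE-complete, and a deterministic LBA for which they are EXPSPACE-complete.*

*(b) There is an LBA with $\mathrm{Rel}=\mathrm{Rel}_\infty=\{0,1\}^+$ such that, on inputs of length $n$, every cause $S$ of $\mathrm{Acc}^t$ containing $X_1^0$ satisfies $\min(|S|,t)>2^{2^{2^n}}$.*

*Proof.* By polynomial padding, the two classes in Theorem 3 contain languages complete for 2-EXPSPACE and EXPSPACE, respectively, under polynomial-time reductions. This gives (a). For (b), let $T$ mark $2^{2^n}$ cells, count through all their binary values, and accept. Apply Lemmas 1 and 4 to $\mathcal A_T$. ∎

Without interventions, each of these automata aborts in its first round. It therefore accepts every binary input in a constant number of steps, before making any nondeterministic choice. All of the complexity lies in the counterfactual computations.

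A second application concerns nondeterminism. If only acceptance matters, it is cheap to remove. Savitch's theorem gives a deterministic automaton on $O(n^2)$ cells, and hence a deterministic calculator with $O(n^2)$ variables. Preserving relevance has an exponential cost, even if the new model need not resemble the old one.

**Corollary 2.**

*(a) For every LBA $\mathcal A$ there are a constant $c$ and a deterministic LBA $\mathcal A'$ such that $s\in\mathrm{Rel}(\mathcal A)$ iff $s10^{2^{c|s|}}\in\mathrm{Rel}(\mathcal A')$. Thus $2^{O(n)}$ deterministic variables suffice.*

*(b) There is an LBA $\mathcal A$ for which the following task cannot be done in space $2^{O(2^n)}$. Given $s$ of length $n$, output a deterministic TSEM with $O(2^n)$ variables of bounded range, an initial event $e$ and an assignment $\varphi$, such that $s\in\mathrm{Rel}(\mathcal A)$ iff $e$ is relevant to $\varphi^t$ for some finite $t$.*

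*Both statements also hold for $\mathrm{Rel}_\infty$ and $\varphi^\infty$.*

*Proof.* (a) By Theorem 3, $\mathrm{Rel}(\mathcal A)\in\mathsf{DSPACE}(2^{2^{cn}})$ for some integer $c$. The padded language is then in $\mathsf{DSPACE}(2^{O(n)})$, and the deterministic case of Theorem 3 gives $\mathcal A'$.

(b) By the space hierarchy theorem, choose a binary language
$$L\in\mathsf{DSPACE}(2^{2^{3n}})\setminus\mathsf{DSPACE}(2^{2^{2n}}),$$
and take $\mathcal A$ with $\mathrm{Rel}(\mathcal A)=L$. The output model would have $2^{O(2^n)}$ configurations, and tables of size $2^{O(2^n)}$. Running the translation and then the deterministic case of Theorem 1(b) would decide $L$ in space $2^{O(2^n)}$. This contradicts the choice of $L$.

The proofs for $\mathrm{Rel}_\infty$ are identical. ∎

## 7 Discussion and Future Work

Causal calculators were introduced so that one could ask why a computation reached its result. We have shown that this question is much more expressive than acceptance. Acceptance by LBA calculators captures nondeterministic linear space. Relevance of a single input symbol in the same calculators captures doubly exponential space, and one of the two exponentials is provably due to nondeterminism.

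The lower bounds are worst-case results. They rely on interventions at arbitrary steps, on an unbounded time horizon, and on minimality under inclusion. If interventions are confined to the initial configuration, relevance in a fixed LBA can be decided in polynomial space by enumeration. It would be useful to find restrictions that still cover faults during a computation and make relevance tractable.

Two further questions remain. Proposition 1 extends the lower bounds on latency to the modified Halpern–Pearl definition, but we have not proved an analogue of Theorem 3 for it. We have also considered only interventions on values. The structure interventions proposed in [Gladyshev et al., 2026] change equations permanently, and the complexity of relevance for such changes is left open.

## Technical Appendix

Here we prove **Lemma 1**.

**Rulers.** Let $B=\{\circ,\ |\,,\ 0,\ 1,\ !\}$. In case (a), define the *ruler*
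$$\rho=|\,\beta_0\,|\,\beta_1\,|\cdots|\,\beta_{2^m-1}\,!,$$
where $\beta_j$ is the $m$-bit representation of $j$, least significant bit first. In case (b), let $\rho=|\,0^{m+2}\,!$.

Let $\lambda$ be the length of $\rho$. It is $(m+1)2^m+1$ in case (a) and $m+4$ in case (b). Since $m\ge\max(n,2)$, in both cases the input and the head of $T$ stay within cells $1,\dots,\lambda-4$. A word of marks is *valid* if it is a prefix of $\circ^i\rho\,\circ^\omega$ for some $i\ge0$.

**Histories.** Let $A$ consist of the tape symbols of $T$, including its blank $\square$, and the pairs of a state and a tape symbol. A letter is *accepting* if it contains an accepting state.

Write each configuration of $T$ as a row of $\lambda-2$ letters, representing cells $0,\dots,\lambda-3$, with a pair at the position of the head. The first and last letters of each row are blank. Let $h=h_1h_2\cdots$ be the concatenation of the successive rows on input $s$, where a halting configuration repeats forever.

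The next content of a cell is a function $f$ of that cell and its two neighbours. This also holds at the ends of a row, where the neighbouring letter from another row is blank. Hence
$$h_{j+\lambda-1}=f(h_j,h_{j+1},h_{j+2})\qquad(j\ge1).$$
The first $\lambda-1$ letters of $h$ agree with $u\square^\omega$, where $u=\square\,(q_{\mathrm{start}},s_1)\,s_2\cdots s_n$. These letters and the recurrence determine $h$.

**Errors.** A valid word $b$ with $|b|=|w|$ *exposes an error* in $w$ if one of the following holds.

- **(E1)** $w$ does not end in an accepting letter.
- **(E2)** The ruler starts at position $1$ of $b$, and $w$ differs from $u\square^\omega$ at a position less than $\lambda$.
- **(E3)** The ruler occupies positions $j,\dots,j+\lambda-1$ of $b$, and $w_{j+\lambda-1}\ne f(w_j,w_{j+1},w_{j+2})$.

The ruler may start anywhere and may be cut off by the end of the word. So no valid $b$ exposes an error in $w$ iff $w$ is a prefix of $h$ ending in an accepting letter.

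We construct a checker that accepts $(w,b)$ iff $b$ is invalid or exposes no error. Its good words are then exactly these prefixes. One exists iff $T$ accepts $s$, and each contains a full row for every step taken before acceptance. By (E1), the initial state is not accepting.

**The deterministic checker.** In case (b), the automaton counts the symbols of $\rho$ read so far, and enters an accepting sink if the marks become invalid. When the ruler starts at position $1$, the same counter gives the position in $u\square^\omega$ needed for (E2). All other information has constant size: whether the ruler started at position $1$, the three letters needed for (E3), whether (E2) or (E3) has been detected, and whether the last letter was accepting. This gives $O(m)$ states.

**The nondeterministic checker.** In case (a), a deterministic automaton $D$ with $O(n)$ states can decide, for valid $b$, that no error is exposed. It recognises the start of the ruler as the first mark other than $\circ$, and its end as the mark $!$. It only needs to count up to $|u|$, for (E2). Its behaviour on invalid marks is immaterial.

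A word $b$ is valid iff it satisfies both of the following conditions.

- **(V1)** It is a prefix of a word $\circ^i\,|\,\gamma_0\,|\cdots|\,\gamma_k\,!\,\circ^\omega$, where each $\gamma_j\in\{0,1\}^m$, $\gamma_0=0^m$, and $\gamma_k$ is the only block equal to $1^m$.
- **(V2)** Whenever positions $j$ and $j+m+1$ both hold bits, these bits differ iff all bits preceding position $j$ in its block are $1$.

Indeed, given (V1), condition (V2) says that each block, as far as it is present, is the binary increment of the previous one.

A deterministic automaton with $O(m)$ states accepts the violations of (V1). For words satisfying (V1), a nondeterministic automaton with $O(m)$ states accepts the violations of (V2). It tracks whether all earlier bits of the current block are $1$, guesses $j$, stores the bit expected at position $j+m+1$, and counts to that position. It has at most two successors for each state and symbol.

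Complete these two automata and $D$ with rejecting sinks where necessary. Take their disjoint union, with a new non-accepting initial state that has the transitions of all three initial states. The result has $O(m)$ states and at most four successors for each state and symbol. It accepts exactly the required pairs.

In both constructions, a state consists of a counter bounded by $O(m)$ and a constant amount of further information. Its successors and its acceptance are determined by counter arithmetic and by looking up a letter of $u$. This takes space $O(n+\log m)$. ∎
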